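\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\Si}{\Sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dz}{\partial_z}
\newcommand{\dzb}{\partial_{z^*}}

\begin{document}

\begin{center}
{\large\bf Multiple Scattering Inside a Non-Hermitean Spectrum:\\
Weak Disorder in Two and More Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider translation invariant, finite range, non-hermitean hopping on a torus of dimension $d\ge2$, with a weak random potential of strength $\la$. The site energies are independent, real and centered, with a common bounded density and exponentially decaying tails. We prove that, away from the van Hove singularities, a truncated self-consistent multiple scattering expansion gives the density of eigenvalues inside the two dimensional spectrum. In the infinite volume limit the error, measured against smooth test functions, is at most of order $e^{-c/\la}$, and $e^{-c/\la^2}$ for Gaussian disorder. It follows that in the same region the eigenvalues are spread evenly down to exponentially small scales, and that at most an exponentially small fraction of them is real.
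\end{abstract}

\section{Introduction}

Hatano and Nelson \cite{HN} described the depinning of vortex lines in a superconductor by a non-hermitean random Hamiltonian. We write it as
\begin{equation}\label{H}
H=H_0+\la W,\qquad W_{xy}=w_x\,\delta_{xy},
\end{equation}
acting on the $N=L^d$ sites of a periodic lattice. The $w_x$ are independent real numbers with a common distribution $P(w)$. The hopping term $H_0$ may be any translation invariant operator of finite range. Its eigenvalue on a plane wave is a trigonometric polynomial $\ep(k)$ on the Brillouin zone $\mathbb T^d$. The basic example is
\begin{equation}\label{HN}
\ep(k)=t\sum_{j=1}^d\cos(k_j-ih_j),\qquad t>0,\quad 0\ne h\in\mathbb R^d .
\end{equation}
Let $\mu_L$ give weight $1/N$ to each eigenvalue of $H$. It is related to the Green's function by
\begin{equation}\label{green}
\mu_L=\frac1\pi\,\dzb G_L,\qquad G_L(z)=\frac1N\tr\frac1{z-H}.
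\end{equation}
We always let $L\to\infty$ at fixed $\la>0$.

For $d=1$ the eigenvalues of the model (\ref{HN}) accumulate on arcs and on real ``wings'' \cite{HN,FZ,GK}. Br\'ezin and Zee \cite{BZ}, hereafter BZ, proposed to treat an arbitrary translation invariant $H_0$ by summing multiple scattering into a self energy $\Si$ and inserting the result in (\ref{green}). They computed $\Si$ to third order for general $P(w)$, and to all orders for the Cauchy distribution.

Real vortices move in $d=2$. There the eigenvalues of $H_0$ fill a region of the plane, and the expansion is needed at points surrounded by eigenvalues, where the resolvent is neither bounded nor analytic. Mudry, Brouwer, Halperin, Gurarie and Zee \cite{MBHGZ} objected to the Cauchy formula for $d>1$ on this ground, and left the calculation of the density in more than one dimension as an open problem. Nelson and Shnerb \cite{NS} found ordinary perturbation theory to be singular there. The fate of the wings is also unclear. Simulations with the box distribution \cite{HN} show a ridge of real eigenvalues running through the complex ones, which Zee \cite{Zee} interpreted as a delta function in the density.

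The rigorous results that we know do not decide these questions. They concern one dimension \cite{GK}, the spectrum of the infinite operator as a set \cite{Davies}, or noise that vanishes as $N\to\infty$ \cite{noise}. In higher dimensions $\mu_L$ is expected to approach the Brown measure of the infinite operator (see for instance \cite{PIBB}), but that description does not say what the measure looks like.

In this paper we show that at weak disorder the program of BZ, in a self-consistent form, works inside the spectrum in every dimension $d\ge2$, with an error smaller than any power of $\la$. We make two assumptions throughout.

\begin{itemize}
\item $P(w)$ is a bounded density with $\av w=0$ and $\av{e^{a|w|}}<\infty$ for some $a>0$, where $\av{\cdots}$ is the disorder average. This includes the box and Gaussian distributions. It excludes the sign and Cauchy distributions. We put
\[
\alpha=2\ \hbox{ if $P$ is Gaussian},\qquad \alpha=1\ \hbox{ otherwise}.
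\]
\item We work in an open disc $\cD\subset\mathbb C$ whose closure contains no van Hove singularity, that is, no critical value of the map $\ep:\mathbb T^d\to\mathbb C=\mathbb R^2$.
\end{itemize}

In such a disc the limiting eigenvalue distribution of $H_0$ has a smooth density $\rho_0$. The critical values form a compact set of area zero. For (\ref{HN}) with $h$ along an axis they consist of $d$ ellipses and two horizontal segments, and at most $2d$ of them are real. Constants $C$ depend only on $H_0$, $P$ and $\cD$. The constant $c>0$ is chosen small in terms of them, and then $\la$ is taken small enough.

The main result is Theorem \ref{main} in Section 2. One of its consequences can be stated at once. For a disc $B(z,r)$ with $B(z,2r)\subset\cD$, almost surely,
\begin{equation}\label{local}
\limsup_{L\to\infty}\left|\frac{\mu_L(B(z,r))}{\pi r^2}-\rho_0(z)\right|\le C\la^2\log\frac1r,
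\qquad e^{-c/\la^\alpha}\le r\le\la^2 .
\end{equation}
Thus the density is controlled on scales far below both the size of the potential and the shift $\la^2$ that it produces. In particular, a ridge on the real axis has exponentially small weight in this region.

The reason is geometric. The equation $\ep(k)=z$ imposes two real conditions, so the ``Fermi surface'' has codimension two. Mudry, Simons and Altland \cite{MSA} noticed this and used it to relate the case $d=2$ to Dirac fermions. If the propagator is cut off at energy $\eta$, its square integral grows like $\log(1/\eta)$, whereas in a hermitean band it grows like $1/\eta$. We can therefore take $\eta$ exponentially small, provided we control the sum of all diagrams of very high order, the displacement of the Fermi surface, and the singular values of $z-H$ below $\eta$.

Several tools are borrowed. The regulator $\eta$ is the usual hermitization \cite{herm}. Expansions around a renormalized propagator have been used for Fermi systems \cite{FST} and for the Anderson model \cite{And}. Our count of Gaussian diagrams adapts the large order bounds for $\phi^4$ theory \cite{dCR}. The removal of $\eta$ rests on an inequality of Anari and Oveis Gharan \cite{AO}.

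\section{Multiple Scattering in Higher Dimensions}

We identify a function on $\mathbb T^d$ with the translation invariant operator that it defines. The measure $dk$ has total mass one, and $\|\cdot\|_p$ is the corresponding $L^p$ norm. For functions of $z$ we use area measure.

Place the points $1,\dots,n$ on a cycle, with edge $i$ running from $i$ to $i+1$ modulo $n$. Each point represents one scattering event. A \emph{diagram} is a partition $\gamma$ of these points into blocks. Its weight is $\kappa_\gamma=\prod_{B\in\gamma}\kappa_{|B|}$, where $\kappa_j$ is the $j$th cumulant of $P$. Our assumptions give $\kappa_1=0$ and $|\kappa_j|\le C^jj!$.

Merging the points of each block produces a connected graph. A \emph{flow} is a choice of momenta $k_1,\dots,k_n\in\mathbb T^d$ with $\sum_{i\in B}(k_i-k_{i-1})=0$ for every block, where $k_0=k_n$. Averages over flows refer to Haar measure. Given any spanning tree, the momenta on the edges outside the tree determine the flow, and they are independent and uniform. We define the amplitude
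\[
\cA_\gamma(F_1,\dots,F_n)=\hbox{the average of }\ \prod_{i=1}^nF_i(k_i)\ \hbox{ over all flows}.
\]

A nonempty set of consecutive integers in $\{1,\dots,n\}$ is a \emph{closed interval} of $\gamma$ if it is a union of blocks. We call $\gamma$ a \emph{skeleton} if its only closed interval is $\{1,\dots,n\}$. For $n\ge2$ and a continuous function $R$ put
\begin{equation}\label{Sn}
\Si_n[R](k)=\sum_{\gamma\ {\rm skeleton}}\kappa_\gamma\times\Big(\hbox{average of }\prod_{i<n}R(k_i)\hbox{ over flows with }k_n=k\Big).
\end{equation}
This is a continuous function of $k$. Adding the same momentum to every edge preserves flows, so translating $R$ translates $\Si_n[R]$.

We stop the expansion at an integer order $m$ and tie the regulator to it:
\begin{equation}\label{range}
2\log\frac1\la\le m\le\frac c{\la^\alpha},\qquad \eta=e^{-m}.
\end{equation}
With $|b|_\eta=(|b|^2+\eta^2)^{1/2}$, Dyson's equation is
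\begin{equation}\label{dyson}
b=z-\ep-\Si,\qquad R=\frac{b^*}{|b|_\eta^2},\qquad \Si=S[R]\equiv\sum_{n=2}^m\la^n\Si_n[R].
\end{equation}
Let $\|\Si\|_{\rm Lip}$ be the larger of $\|\Si\|_\infty$ and the Lipschitz constant of $\Si$ in $k$. Let $\cB=\{\Si:\|\Si\|_{\rm Lip}\le\delta\}$, with $\delta$ as in Lemma \ref{geom} below.

\begin{theorem}\label{main}
Let $d\ge2$, let $H_0$, $P$ and $\cD$ be as in the Introduction, let $\la$ be small, and let $m$ satisfy {\rm(\ref{range})}.

{\rm(a)} For each $z\in\cD$, equation {\rm(\ref{dyson})} has exactly one solution $\Si\in\cB$. The function $g(z)=\int R\,dk$ is smooth, and $\rho=\pi^{-1}\dzb g$ satisfies
\begin{equation}\label{rho}
|\rho(z)-\rho_0(z)|\le C\la^2m .
\end{equation}

{\rm(b)} For every smooth $f$ with compact support in $\cD$, almost surely,
\begin{align}
\limsup_{L\to\infty}\Big|\int f\,(G_L-g)\,d^2z\Big|&\le Ce^{-m/4}\,\|\dz f\|_1,\label{b1}\\
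\limsup_{L\to\infty}\Big|\int f\,d\mu_L-\int f\rho\,d^2z\Big|&\le Ce^{-m/4}\,\|\Delta f\|_1 .\label{b2}
\end{align}
\end{theorem}

The proof occupies the rest of this section and the next three. We start with the geometry.

\begin{lemma}\label{geom}
There is $\delta>0$ such that the following holds for $z\in\cD$ and $\Si\in\cB$. The distribution of $b(k)$ under $dk$ has, at almost every $|\zeta|\le\delta$, a density equal to $\rho_0(z)+O(|\zeta|+\|\Si\|_{\rm Lip})$, and it has no singular part in that disc.
\end{lemma}

\begin{proof}
Only those $k$ with $\ep(k)$ within $2\delta$ of $\cD$ contribute. Cover them by finitely many charts $(u,v)\in\mathbb C\times\mathbb R^{d-2}$ with $u=\ep(k)$. A partition of unity writes $dk$ there as a sum of smooth, compactly supported densities $\phi_j(u,v)\,d^2u\,dv$, and $\rho_0(u)=\sum_j\int\phi_j(u,v)\,dv$.

In each chart multiply $\Si$ by a cutoff equal to one on the support of $\phi_j$. For small $\delta$ and fixed $v$, the map $u\mapsto u+\Si(u,v)$ is a bi-Lipschitz bijection of $\mathbb C$. It moves points by $O(\|\Si\|_{\rm Lip})$ and has Jacobian $1+O(\|\Si\|_{\rm Lip})$. Changing variables and evaluating at $z-\zeta$ gives the claim.
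\end{proof}

It follows that $|b|_\eta^{-1}$, $R$, $R^*$ and all their translates satisfy, with a fixed constant $C_0$,
\begin{equation}\label{prop}
\|F\|_\infty\le e^m,\qquad {\rm vol}\{k:|F(k)|>s\}\le C_0s^{-2}\quad(s>0).
\end{equation}
We call any function obeying (\ref{prop}) a \emph{propagator}. It has $\|F\|_1\le C$ and $\|F\|_2^2\le Cm$. Since $\int_{\mathbb C}\eta^2|\zeta|_\eta^{-4}d^2\zeta=\pi$ and $\int_{\mathbb C}\eta^2|\zeta|\,|\zeta|_\eta^{-4}d^2\zeta=O(\eta)$, the lemma also gives
\begin{equation}\label{delta}
\int\frac{\eta^2}{|b|_\eta^4}\,dk=\pi\rho_0(z)+O(\eta+\|\Si\|_{\rm Lip}).
\end{equation}

\section{Bounds on Diagrams}

One estimate will control both the self energy and the remainder of the expansion. Put
\[
\theta=m^{1/\alpha},\qquad\hbox{so that}\qquad \la\sqrt m\le\la\theta\le c^{1/\alpha}.
\]
Mark two edges of the cycle, edge $n$ and some edge $i<n$. They separate the arcs $\{1,\dots,i\}$ and $\{i+1,\dots,n\}$. We call $\gamma$ \emph{admissible} if neither arc contains or equals a closed interval. A skeleton is admissible for every $i$.

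\begin{lemma}\label{diag}
Let $2\le n\le2m+2$. If $F_e$ is a propagator for every unmarked edge $e$, then
\[
\sum_{\gamma\ {\rm admissible}}|\kappa_\gamma|\,\cA_\gamma(|F_1|,\dots,|F_n|)\le C^n\theta^{\,n-2}\,\|F_i\|_1\|F_n\|_1 .
\]
\end{lemma}

\begin{proof}
Normalize $\|F_i\|_1=\|F_n\|_1=1$. Let $\gamma$ have $v$ blocks. Let $\Gamma$ be the graph whose vertices are the blocks and whose edges are the unmarked edges.

\medskip\noindent\emph{Two spanning trees.} The theorem of Nash-Williams and Tutte \cite{NWT} says that a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r\ge2$ classes is crossed by at least $2r-2$ edges.

Regard each class as a subset of the cycle. At least four edges leave it, unless it is a single stretch of the cycle, in which case two do. By admissibility such a stretch contains both ends of a marked edge. If there are $l$ such classes, then $l\le2$ and at least $2r-l$ edges of the cycle cross the partition. At most $2-l$ of these are marked. Hence $\Gamma$ has edge-disjoint spanning trees $\cT_1$ and $\cT_2$.

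\medskip\noindent\emph{General $P$.} Apply the Cauchy--Schwarz inequality to the products over $\cT_1$ and over $\cT_2$, using the product over all remaining edges as a weight. Each of the two resulting integrals involves only the edges outside one spanning tree, so it factorizes. Thus the tree edges cost their $L^2$ norms and the other edges their $L^1$ norms, and $\cA_\gamma\le C^nm^{v-1}$.

The sum of $\prod_B|B|!$ over partitions with $v$ blocks is $\binom{n-1}{v-1}n!/v!\le2^nn^{n-v}$. An admissible diagram has no singleton, so $v\le n/2$. Since $n\le4m$, the total is at most
\[
C^n\sum_{1\le v\le n/2}n^{n-v}m^{v-1}\le C^nm^{n-2}.
\]
This proves the lemma for $\alpha=1$.

\medskip\noindent\emph{Gaussian $P$: scales.} Now only pairings contribute, so $n=2v$ and we must obtain $C^vm^{v-1}$. The bound just used is of this size for each single diagram, so we need to improve it.

The graph $\Gamma$ has $2v-2$ edges and therefore equals $\cT_1\cup\cT_2$. Hence every nonempty set $K$ of vertices spans at most $2|K|-2$ edges of $\Gamma$. Counting the marked edges too, every vertex has four half-edges.

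Give an edge $e$ of $\Gamma$ the scale $j_e=0$ where $|F_e|\le1$, and the scale $j_e=j$ where $e^{j-1}<|F_e|\le e^j$, for $1\le j\le m$. By (\ref{prop}), for any spanning tree $\cT$ of $\Gamma$, a given assignment of scales contributes to $\cA_\gamma$ at most
\begin{equation}\label{scale}
C^v\exp\Big(2\sum_{e\in\cT}j_e-\sum_{e\in\Gamma}j_e\Big).
\end{equation}
For $0\le j\le m+1$ keep only the edges of scale less than $j$. We call the resulting components the clusters of level $j$, and let $r_j$ be their number. If a cluster $K$ contains $n_j(K)$ of these edges, define its deficit by
\[
\omega_j(K)=2|K|-2-n_j(K)\ge0 .
\]
Exactly $4+2\omega_j(K)$ half-edges at its vertices are not used by these edges. We call them loose.

Choose $\cT$ greedily, in order of increasing scale. Then $\cT$ has $r_j-1$ edges of scale at least $j$, while $\Gamma$ has $2(r_j-1)+\sum_K\omega_j(K)$ such edges. So (\ref{scale}) equals
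\begin{equation}\label{Omega}
C^ve^{-\Omega},\qquad\Omega=\sum_{j=1}^m\sum_K\omega_j(K).
\end{equation}

Call a set of vertices \emph{complete} if it is a cluster of deficit zero at some level. Single vertices and the whole vertex set are complete. Any two complete sets are nested or disjoint, so they form a rooted tree, which we call the hierarchy. At its own level a complete set uses every edge of $\Gamma$ that it spans. It therefore has four outgoing half-edges, and the edges of $\Gamma$ inside it have smaller scales than the edges of $\Gamma$ leaving it.

A complete set $K$ with more than one vertex has $s_K\ge2$ children in the hierarchy. They are connected by a set $E_K$ of $2s_K-2$ edges. The sets $E_K$ partition the edges of $\Gamma$, and $\sum_K(s_K-1)=v-1$.

\medskip\noindent\emph{Gaussian $P$: the sum over scales.} For a child $u$ of $K$, let $j_u^-$ and $j_u^+$ be the smallest and largest scales of the edges of $E_K$ that meet $u$. Suppose $j_u^-<j\le j_u^+$. The level $j$ cluster containing $u$ is strictly larger than $u$ and lies in $K$. If its deficit were zero it would be complete, hence equal to $K$, and it would use every edge of $E_K$. This is impossible because $j_u^+\ge j$. So its deficit is positive, and it has a loose half-edge at $u$ belonging to $E_K$.

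Different $u$ give different half-edges, and $4+2\omega\le6\omega$ for $\omega\ge1$. Summing over $j$ we obtain
\[
\sum_u(j_u^+-j_u^-)\le6\,\Omega .
\]
Now fix the diagram and the hierarchy. Order each $E_K$ so that every edge after the first shares a child with an earlier edge. No child is used in this way more than three times. The scale of the first edge has $m+1$ values, and by the last inequality each later scale is summed against a geometrically decaying factor. The sum of (\ref{Omega}) over all scales that produce the given hierarchy is thus at most
\begin{equation}\label{hier}
C^v\prod_K(m+1).
\end{equation}

\medskip\noindent\emph{Gaussian $P$: the sum over diagrams.} Given a diagram and a hierarchy, order the children of each $K$, which can be done in $\prod_Ks_K!$ ways. The hierarchy becomes a plane tree with fewer than $2v$ nodes, and there are at most $16^v$ such trees.

Fix the plane tree. At each leaf, label the four half-edges as entering or leaving the first or the second point of the pair. Working from the leaves to the root, each $E_K$ is a partial matching of the $4s_K$ outgoing half-edges of the children. There are at most $(Cs_K)^{2s_K}$ of these. The four half-edges left at the root form the two marked edges, in a bounded number of ways. These data determine the cycle, hence the diagram, the hierarchy and the ordering.

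Dividing by the number of orderings, we see that each plane tree contributes to the sum of (\ref{hier}) at most
\[
C^v\prod_K\frac{(Cs_K)^{2s_K}}{s_K!}\,(m+1)\le C^v\prod_K s_K^{\,s_K-2}\,m\le C^vm^{v-1}.
\]
Here we used $\sum_Ks_K\le2v$ and $s_K\le v\le2m$. This proves the lemma for $\alpha=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Integrate (\ref{Sn}) against an arbitrary $F_n\in L^1$ and apply Lemma \ref{diag}. For a continuous propagator $R$ we obtain
\begin{equation}\label{Sbound}
\|\Si_n[R]\|_\infty\le C^n\theta^{\,n-2}\qquad(2\le n\le m+1).
\end{equation}
Next change $R$ on one edge at a time, and mark that edge. Since $\la\theta$ is small, the sums over $n$ are geometric. For continuous propagators $R,\tilde R$ and any continuous $\dot R$ this gives
\begin{equation}\label{S}
\|S[R]\|_\infty\le C\la^2,\quad
\|S[R]-S[\tilde R]\|_\infty\le C\la^2\|R-\tilde R\|_1,\quad
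\|S'[R]\dot R\|_\infty\le C\la^2\|\dot R\|_1 .
\end{equation}
Here $S'$ is the derivative of the polynomial $S$. It is complex linear.

The distance formula for inversion in $\mathbb R^3$, applied to $(b,\eta)$ and $(\tilde b,\eta)$, gives $|R-\tilde R|\le|b-\tilde b|/(|b|_\eta|\tilde b|_\eta)$. By Cauchy--Schwarz,
\begin{equation}\label{Rlip}
\|R-\tilde R\|_1\le Cm\,\|b-\tilde b\|_\infty .
\end{equation}
Taking for $\tilde b$ a translate of $b$ shows that $\|S[R]\|_{\rm Lip}\le C\la^2m\le\delta$. Thus $\Si\mapsto S[R]$ maps $\cB$ into itself. By (\ref{S}) and (\ref{Rlip}) it is Lipschitz in $(z,\Si)$ for the sup norm, with constant $C\la^2m<1/2$. The set $\cB$ is complete in that norm. So there is a unique fixed point, and it is Lipschitz in $z$. The implicit function theorem in $C(\mathbb T^d)$, with the last bound in (\ref{S}), shows that it is smooth in $z$. We have
\[
\|\Si\|_{\rm Lip}+\|\dz\Si\|_\infty\le C\la^2m .
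\]

Differentiating $R$ gives
\begin{equation}\label{dbar}
\dzb R=\frac{\eta^2}{|b|_\eta^4}\,(1-\dz\Si)^*+R^2\,\dzb\Si .
\end{equation}
Because $S'$ is complex linear, $\dzb\Si=S'[R]\,\dzb R$. Then (\ref{delta}) and (\ref{S}) yield
\[
\|\dzb\Si\|_\infty\le C\la^2\big(1+m\|\dzb\Si\|_\infty\big),
\]
and so $\|\dzb\Si\|_\infty\le C\la^2$. Integrating (\ref{dbar}) over $k$, and using (\ref{delta}) with $\eta\le\la^2$, we arrive at (\ref{rho}).
\end{proof}

We can now make contact with BZ. The first two terms of the self energy are numbers, $\Si_2=\kappa_2g$ and $\Si_3=\kappa_3g^2$. By (\ref{Sbound}) the remaining terms add up to $O(\la^4m^2)$. Replacing $R$ by $1/b$ changes its integral by $O(\eta)$. With $m=\lceil16\log(1/\la)\rceil$ and $G_0(z)=\int dk/(z-\ep)$, we find from (\ref{Rlip}) that
\[
g(z)=G_0\big(z-\la^2\kappa_2\,g-\la^3\kappa_3\,g^2\big)+O\big(\la^4\log^3(1/\la)\big).
\]
This has the form $G_0(z-\Si(z))$, with a scalar self energy, that BZ obtained at third order.

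\section{Summing the Scattering Series}

Fix $z\in\cD$, let $\Si$ and $R$ solve (\ref{dyson}), and put $A=z-H$. We shall construct an approximate inverse of $A$ on the finite lattice. It will be accurate in the mean square sense, measured by
\[
\tau(X)=\frac1N\av{\tr X},\qquad\|X\|_\tau=\tau(X^\dagger X)^{1/2}.
\]
In this section, bounds on finite lattice quantities refer to their upper limits as $L\to\infty$.

\begin{lemma}\label{inverse}
There is a random matrix $Q$ such that
\[
\tau(Q)\to g(z),\qquad\|Q\|_\tau\le C\sqrt m,\qquad\|1-AQ\|_\tau\le C\eta .
\]
\end{lemma}

\begin{proof}
For continuous $F_i$, the expansion of moments in cumulants reads
\begin{equation}\label{cum}
\tau(WF_1\cdots WF_n)=\sum_\gamma\kappa_\gamma\,\cA^L_\gamma,\qquad
\cA^L_\gamma=\frac1N\sum_x\prod_{i=1}^n(F_i)_{x_ix_{i+1}} .
\end{equation}
Here $x_{n+1}=x_1$, and the only constraint on $x$ is that it be constant on each block. By Fourier transformation, $\cA_\gamma^L$ is the average of $\prod F_i(k_i)$ over flows with lattice momenta. It is a Riemann sum for $\cA_\gamma$. In the same way the lattice versions $\Si_n^L$ of $\Si_n[R]$ converge uniformly to $\Si_n[R]$. Only finitely many diagrams will occur, since $m$ is fixed.

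Let $X_1=W$ and $X_j=-\Si_j^L$ for $j\ge2$, and define
\[
T_n=\sum_{l\ge1}\ \sum_{j_1+\dots+j_l=n}X_{j_1}RX_{j_2}R\cdots RX_{j_l},
\qquad\hbox{so that}\qquad T_n=X_n+\sum_{j<n}X_jRT_{n-j}.
\]
We claim that for $1\le n\le m+1$ and continuous $F,\tilde F$,
\begin{equation}\label{Tn}
\tau(T_nF)=0,\qquad\|FT_n\tilde F\|_\tau\le C^n\theta^{\,n-1}\|F\|_2\|\tilde F\|_2 .
\end{equation}

To see this, expand $\tau(T_n|\tilde F|^2T_n^\dagger|F|^2)$ on a cycle of $2n$ points, with edges $n$ and $2n$ marked. Reversal preserves skeletons, so $T_n^\dagger$ is $T_n$ with $R^*$ in place of $R$. Each factor $X_j$ with $j\ge2$ places a skeleton on an interval inside one of the arcs, with a minus sign. The remaining points are partitioned as in (\ref{cum}).

Consider a resulting diagram $\gamma$ without singletons. The closed intervals on which $\gamma$ restricts to a skeleton are exactly its minimal closed intervals. These are pairwise disjoint, because a nonempty intersection of closed intervals is closed. If $l$ of them lie inside the arcs, then any subset of these $l$ can have come from the factors $X_j$. So $\kappa_\gamma\cA_\gamma^L$ appears with the coefficient $(1-1)^l$, which is one if $\gamma$ is admissible and zero otherwise. Lemma \ref{diag} gives the inequality in (\ref{Tn}). In $\tau(T_nF)$ the whole interval is always closed, so every diagram cancels.

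Now set
\[
V=\sum_{j\le m}\la^jX_j,\qquad T=\sum_{n\le m}\la^nT_n,\qquad Q=R+RTR .
\]
By (\ref{Tn}) we have $\tau(Q)=\tau(R)\to g$ and $\|FT\tilde F\|_\tau\le C\la\|F\|_2\|\tilde F\|_2$. In particular $\|Q\|_\tau\le C\sqrt m+C\la m\le C\sqrt m$.

The recursion for $T_n$ gives $V(1+RT)=T+\cE$, where
\[
\cE=\la^{m+1}(T_{m+1}-X_{m+1})+\sum_{\substack{j,n\le m\\ j+n\ge m+2}}\la^{j+n}X_jRT_n .
\]
In the last sum $j\ge2$, so the operator norm of $X_j$ is bounded by (\ref{Sbound}). Using (\ref{Tn}) and $\|R\|_2\le C\theta$ we obtain, for small $c$,
\[
\|\cE R\|_\tau\le\sum_{p>m}(C\la\theta)^p\le e^{-m}=\eta .
\]

Finally, $A=b-V+\delta_L$, where $\delta_L=\Si-\sum_{n=2}^m\la^n\Si_n^L$ tends to zero in operator norm. Also $bR=1-\chi$ with $\chi=\eta^2/|b|_\eta^2$. Therefore
\begin{equation}\label{defect}
D\equiv1-AQ=\chi+\chi TR+\cE R-\delta_LQ .
\end{equation}
By (\ref{delta}), $\|\chi\|_2\le C\eta$, and hence $\|\chi TR\|_\tau\le C\la\eta\sqrt m\le C\eta$. This completes the proof.
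\end{proof}

We compare $Q$ with the regularized resolvent. Put
\[
G_\eta=(A^\dagger A+\eta^2)^{-1}A^\dagger,\qquad
M=\frac{\eta^2}{A^\dagger A+\eta^2},\qquad
\tilde M=\frac{\eta^2}{AA^\dagger+\eta^2},\qquad
\nu=\tau(M)=\tau(\tilde M).
\]
The number $\nu$ is a smoothed count, per site, of the singular values of $A$ below $\eta$. The operator norms of $\tilde M^{1/2}A$ and $G_\eta$ are at most $\eta$ and $1/\eta$. Multiplying $1=AQ+D$ on the left by $\tilde M^{1/2}$, and then by $G_\eta$, gives
\[
\sqrt\nu\le\eta\|Q\|_\tau+\|D\|_\tau,\qquad G_\eta=(1-M)Q+G_\eta D .
\]
The second relation shows that $\|G_\eta\|_\tau\le C\sqrt m$. It also shows that
\[
|\tau(G_\eta)-\tau(Q)|\le\sqrt\nu\,\|Q\|_\tau+\|G_\eta\|_\tau\|D\|_\tau .
\]
We conclude that
\begin{equation}\label{nu}
\limsup_{L\to\infty}\nu\le Cm\eta^2,\qquad\limsup_{L\to\infty}|\tau(G_\eta)-g(z)|\le Cm\eta .
\end{equation}

\section{Bounds on Determinants}

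It remains to remove the regulator. By (\ref{nu}) few singular values lie below $\eta$, but they could be so small as to dominate the determinant. This does happen for (\ref{HN}) with open boundaries, where all eigenvalues are real. We exclude it by using the translation invariance of the torus and the bounded density of $P$.

Our assumptions on $P$ imply
\begin{equation}\label{half}
\av{|w-\zeta|^{\pm1/2}}\le C(1+|\zeta|)^{\pm1/2}\qquad(\zeta\in\mathbb C).
\end{equation}
For the negative power, treat the event $|w|\ge|\zeta|/2$ by H\"older's inequality.

Let $p$ be a nonzero polynomial of degree at most one in each of the $N$ variables $w_x$, such as a minor of $A$. Fix all variables but one. By (\ref{half}), the deviation $\xi$ of $\log|p|$ from its conditional mean satisfies $\av{e^{|\xi|/2}}\le C$. By Jensen's inequality, the martingale differences obtained by revealing the $w_x$ in turn satisfy the same conditional bound. They have conditional mean zero, so
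\begin{equation}\label{conc}
\big\langle\exp s\big(\log|p|^2-\av{\log|p|^2}\big)\big\rangle\le e^{Cs^2N}\qquad(|s|\le1/8).
\end{equation}

Write $Z=\det(A^\dagger A+\eta^2)$ and $\cH(q)=-q\log q-(1-q)\log(1-q)$.

\begin{lemma}\label{det}
For every $L$ and $z$,
\[
0\le\av{\log Z}-\av{\log|\det A|^2}\le CN\Big(\sqrt{\cH(\nu)}+\sqrt{\eta/\la}\Big).
\]
\end{lemma}

\begin{proof}
The lower bound is clear. For sets of sites with $|I|=|J|$, let $Y(I,J)$ be $\eta^{2|I|}$ times the squared modulus of the minor of $A$ with rows $I$ and columns $J$ deleted. By the Cauchy--Binet formula, $Z=\sum_{I,J}Y(I,J)$. Let $Z_0=\sum_IY(I,I)$ be the part coming from principal minors.

\medskip\noindent\emph{Principal minors.} The coefficient of $\prod_{x\in I}w_x$ in $\det A$ is $(-\la)^{|I|}$ times the principal minor with $I$ deleted. Apply (\ref{half}) to these variables one after another. This gives $\av{(Y(I,I)/|\det A|^2)^{1/4}}\le(C\sqrt{\eta/\la})^{|I|}$. Summing over $I$ we get $\av{(Z_0/|\det A|^2)^{1/4}}\le(1+C\sqrt{\eta/\la})^N$, and therefore
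\begin{equation}\label{step1}
\av{\log Z_0}\le\av{\log|\det A|^2}+CN\sqrt{\eta/\la}.
\end{equation}

\medskip\noindent\emph{One arbitrary minor.} We next show that, if $|I|=|J|=qN$,
\begin{equation}\label{step2}
\av{\log Y(I,J)}\le\av{\log Z_0}+N\cH(q).
\end{equation}
We may assume $0<q<1$. Consider the polynomial in $2N$ variables
\[
p(u,v)=\det\big(A\,{\rm diag}(u)A^\dagger+\eta^2{\rm diag}(v)\big)
=\sum_{I',J'}Y(I',J')\prod_{x\notin J'}u_x\prod_{x\in I'}v_x .
\]
For positive arguments it is at least as large as each of the terms given by the $N$ translates of $(I,J)$. Taking their geometric mean,
\begin{equation}\label{cap}
p(u,v)\ge\Upsilon\prod_xu_x^{1-q}v_x^q,\qquad\Upsilon=\prod_yY(I+y,J+y)^{1/N}.
\end{equation}
We claim that this forces $Z_0\ge e^{-N\cH(q)}\Upsilon$. Since the translates have the same distribution, (\ref{step2}) will follow. The claim is a case of the inequality of \cite{AO}, which extends a method of Gurvits, and we include the argument.

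The polynomial $p$ is \emph{stable}: it does not vanish when all variables lie in the open upper half plane, since the matrix then has positive definite imaginary part. Identifying two variables, differentiating, or giving a variable a real value turns a stable polynomial into one that is stable or zero, by the theorems of Gauss--Lucas and Hurwitz.

Single out a site and write $p=p_0+p_1u_x+p_2v_x+p_3u_xv_x$. Fix positive values of all other variables. Then $p_0p_3\le p_1p_2$. Otherwise the root $v_x=-(p_0+p_1u_x)/(p_2+p_3u_x)$ would lie in the upper half plane whenever $u_x$ does. Suppose that $p\ge\Upsilon'u_x^{1-q}v_x^q$ for all $u_x,v_x>0$. Increase $p_1$ and $p_2$ by an arbitrarily small amount, and then increase $p_0$ and $p_3$ until $p_0p_3=p_1p_2>0$. The polynomial now equals $(p_0+p_1u_x)(p_0+p_2v_x)/p_0$. Minimizing over $u_x$ and $v_x$ separately gives
\[
\Upsilon'\le e^{2\cH(q)}p_1^{1-q}p_2^q\le e^{\cH(q)}(p_1+p_2).
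\]
So $p_1+p_2$ satisfies (\ref{cap}) in the remaining variables, with $\Upsilon$ multiplied by $e^{-\cH(q)}$. It has nonnegative coefficients. It is also stable or zero, being the derivative of $p$ along $u_x=v_x$ at the origin. After all $N$ sites have been treated, only the terms with $I'=J'$ are left. This proves the claim.

\medskip\noindent\emph{The sum over minors.} Draw the potential, and then draw $(I,J)$ with probability $Y(I,J)/Z$. Let $\mathbb E$ denote the joint average, and let $\sigma$ be the marginal law of $(I,J)$. We have $\mathbb E|I|=\av{\eta^2\partial_{\eta^2}\log Z}=N\nu$. By translation invariance each site belongs to $I$ with probability $\nu$, and likewise to $J$. So the entropy of $\sigma$ is at most $2N\cH(\nu)$. The conditional entropy $\mathbb E\log(Z/Y(I,J))$ is no larger.

For each fixed pair with $Y\not\equiv0$ put $y(I,J)=\av{\log Y(I,J)}$ and $\xi=\log Y-y$. For $0<s\le1/8$,
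\[
s\,\xi(I,J)+\log\sigma(I,J)\le\log\sum_{I',J'}\sigma(I',J')\,e^{s\xi(I',J')}.
\]
Averaging and using (\ref{conc}) gives $s\,\mathbb E\xi\le2N\cH(\nu)+Cs^2N$. Choose $s=\sqrt{\cH(\nu)}/8$. Then
\[
\av{\log Z}\le\mathbb E\,y(I,J)+CN\sqrt{\cH(\nu)}\le\av{\log Z_0}+CN\sqrt{\cH(\nu)},
\]
where the last step uses (\ref{step2}) and the concavity of $\cH$. Together with (\ref{step1}) this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
As distributions, $G_L=N^{-1}\dz\log|\det A|^2$ and $\tau(G_\eta)=N^{-1}\dz\av{\log Z}$. Hence
\[
\int f\,(G_L-g)\,d^2z=\frac1N\int\dz f\,\big(\av{\log Z}-\log|\det A|^2\big)\,d^2z+\int f\,\big(\tau(G_\eta)-g\big)\,d^2z .
\]
By Jensen's inequality, (\ref{conc}) also holds for the integral of $\log|\det A|^2$ against a real, bounded, compactly supported function of unit $L^1$ norm. The Borel--Cantelli lemma then allows us to replace $\log|\det A|^2$ by its average, with an error that almost surely tends to zero.

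Both integrands are now bounded uniformly in $L$. Fatou's lemma, (\ref{nu}) and Lemma \ref{det} bound the upper limit of the modulus by
\[
C\big(m\eta+\sqrt{\eta/\la}\big)\|\dz f\|_1+Cm\eta\|f\|_1 .
\]
We have $\sqrt{\eta/\la}\le\eta^{1/4}$ by (\ref{range}), and $\|f\|_1\le C\|\dz f\|_1$ by the Cauchy--Pompeiu formula. This proves (\ref{b1}). Applying it to $\dzb f$ gives (\ref{b2}).
\end{proof}

\section{Wings, Holes, and Eigenvectors}

We now return to the shape of the spectrum.

\begin{theorem}\label{shape}
Let $d\ge2$, let $H_0$, $P$ and $\cD$ be as in the Introduction, and let $\la$ be small. Then {\rm(\ref{local})} holds almost surely for each disc with $B(z,2r)\subset\cD$. Moreover, let $\mathcal C$ be a fixed curve of length $\ell$ inside the disc concentric with $\cD$ and of half its radius. Then almost surely
\begin{equation}\label{curve}
\limsup_{L\to\infty}\mu_L(\mathcal C)\le C(1+\ell)\,e^{-c/\la^\alpha}.
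\end{equation}
\end{theorem}

\begin{proof}
Take $m=\lceil16\log(1/r)\rceil$. This satisfies (\ref{range}) if the constant $c$ in (\ref{local}) is small enough. Bound the indicator function of $B(z,r)$ above and below by smooth functions that differ from it only in an annulus of width $\la^2r$. They can be chosen with $\|\Delta f\|_1\le C\la^{-2}$. The error in (\ref{b2}) is then at most $Cr^4\la^{-2}\le C\la^2r^2$. By (\ref{rho}) and the smoothness of $\rho_0$,
\[
\int f\rho\,d^2z=\pi r^2\big(\rho_0(z)+O(\la^2m)\big).
\]
This proves (\ref{local}). For (\ref{curve}) take $r=e^{-c/\la^\alpha}$ and cover $\mathcal C$ by $C(1+\ell/r)$ discs of radius $r$. In the limit each has weight at most $Cr^2$.
\end{proof}

Taking for $\mathcal C$ a segment of the real axis bounds the weight of the wings, or of the ridge. No term $\delta(\operatorname{Im}z)$ can appear in this part of the spectrum at any order in $\la$, and the same holds for arcs. There are also no holes of appreciable size. If $\rho_0$ is bounded below on $\cD$ by a positive number and $c$ is small enough, every disc in (\ref{local}) carries at least half the weight $\pi r^2\rho_0(z)$.

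The approximate inverse also gives information about the states.

\begin{theorem}\label{states}
Under the assumptions of Theorem \ref{shape}, suppose also that $P$ is log-concave, as the box and Gaussian distributions are. Let $\Psi_x$ be the largest value of $|\psi_x|$ among all normalized left or right eigenvectors of $H$ with eigenvalue in $\cD$, or zero if there are none. Then
\[
\limsup_{L\to\infty}\av{\Psi_x^4}\le e^{-c/\la^\alpha}.
\]
\end{theorem}

\begin{proof}
Transposition replaces $\ep(k)$ by $\ep(-k)$, so it is enough to treat left eigenvectors. We use the following fact \cite{CW}. For a log-concave probability measure in any dimension, a polynomial of degree $n$ with values in a normed space has $L^4$ norm at most $C^n$ times its $L^2$ norm.

Apply this to the column $FT_n\tilde F|x\rangle$, which has degree at most $n$ in the potential. By translation invariance its $L^2$ norm is $\|FT_n\tilde F\|_\tau$. The extra factor $C^n$ is absorbed in the proof of Lemma \ref{inverse} by decreasing $c$. So, as $L\to\infty$, the columns $Q|x\rangle$ and $D|x\rangle$ have $L^4$ norms at most $C\sqrt m$ and $C\eta$.

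If a normalized row vector satisfies $\psi H=E\psi$ with $|E-z|\le\eta$, then $\psi=(z-E)\psi Q+\psi D$ by (\ref{defect}). Hence
\[
|\psi_x|\le\eta\,\big\|Q|x\rangle\big\|+\big\|D|x\rangle\big\| .
\]
The right side does not depend on $\psi$, and its fourth moment is at most $Cm^2\eta^4$ in the limit. Covering $\cD$ by $C\eta^{-2}$ discs of radius $\eta$ gives the bound $Cm^2\eta^2$. It remains to take $m=\lfloor c/\la^\alpha\rfloor$.
\end{proof}

Thus, outside a set of sites of exponentially small mean density, every eigenvector with eigenvalue in $\cD$ has exponentially small amplitude. Since the eigenvectors are not orthogonal, this does not limit how many of them may peak on the exceptional sites.

\section{Conclusion}

We have shown that in $d\ge2$, for weak centered disorder with a bounded density and exponentially decaying tails, multiple scattering determines the density of eigenvalues away from the van Hove singularities. The accuracy is $e^{-c/\la}$ in general and $e^{-c/\la^2}$ for Gaussian disorder. To that accuracy the density there is smooth and two dimensional, and the arcs and wings of the one dimensional problem are absent.

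The Gaussian exponent is the natural limit of this expansion. The ladder diagram with $v$ rungs alone contributes a factor $(\kappa_2\la^2\|R\|_2^2)^{v-1}$, and $\|R\|_2^2$ is of order $m$ where $\rho_0>0$. These terms stop decreasing when $m$ reaches a constant times $\la^{-2}$. For the box distribution we expect the same exponent, but we have proved only $\alpha=1$.

We have not shown that the weight of the real eigenvalues is exactly zero, or that the limiting distribution is absolutely continuous. Those questions concern scales below the ones reached here. The edges of the spectrum, and the sign and Cauchy distributions, also lie outside our results.

\begin{thebibliography}{99}

\bibitem{HN} N.~Hatano and D.~R.~Nelson, Phys. Rev. Lett. 77 (1996) 570; Phys. Rev. B 56 (1997) 8651.

\bibitem{FZ} J.~Feinberg and A.~Zee, \emph{Non-hermitean localization and de-localization}, cond-mat/9706218.

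\bibitem{GK} I.~Ya.~Goldsheid and B.~A.~Khoruzhenko, Phys. Rev. Lett. 80 (1998) 2897; Electron. J. Probab. 5 (2000), no.~16.

\bibitem{BZ} E.~Br\'ezin and A.~Zee, \emph{Non-hermitean de-localization: multiple scattering and bounds}, Nucl. Phys. B 509 (1998) 599, cond-mat/9708029.

\bibitem{MBHGZ} C.~Mudry, P.~W.~Brouwer, B.~I.~Halperin, V.~Gurarie and A.~Zee, \emph{Density of states in the non-hermitian Lloyd model}, cond-mat/9807391.

\bibitem{NS} D.~R.~Nelson and N.~M.~Shnerb, \emph{Non-Hermitian localization and population biology}, cond-mat/9708071.

\bibitem{Zee} A.~Zee, \emph{A non-hermitean particle in a disordered world}, cond-mat/9711114.

\bibitem{Davies} E.~B.~Davies, \emph{Spectral properties of random non-self-adjoint matrices and operators}, math/0002159.

\bibitem{noise} A.~Basak, E.~Paquette and O.~Zeitouni, Trans. Amer. Math. Soc. 373 (2020) 4999; J.~Sj\"ostrand and M.~Vogel, Ann. Henri Poincar\'e 22 (2021) 49.

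\bibitem{PIBB} M.~Pavliuk, A.~Iliasov, E.~J.~Bergholtz and T.~Bzdu\v{s}ek, \emph{Universal aspects of bulk density of states in non-Hermitian lattices}, arXiv:2608.14508.

\bibitem{MSA} C.~Mudry, B.~D.~Simons and A.~Altland, Phys. Rev. Lett. 80 (1998) 4257.

\bibitem{herm} V.~L.~Girko, Theory Probab. Appl. 29 (1985) 694; J.~Feinberg and A.~Zee, Nucl. Phys. B 504 (1997) 579.

\bibitem{FST} J.~Feldman, M.~Salmhofer and E.~Trubowitz, J. Stat. Phys. 84 (1996) 1209.

\bibitem{And} L.~Erd\H{o}s, M.~Salmhofer and H.-T.~Yau, Acta Math. 200 (2008) 211; A.~Elgart, Duke Math. J. 146 (2009) 331.

\bibitem{dCR} C.~de~Calan and V.~Rivasseau, Commun. Math. Phys. 82 (1981) 69; J.~Feldman, J.~Magnen, V.~Rivasseau and R.~S\'en\'eor, Commun. Math. Phys. 98 (1985) 273.

\bibitem{AO} N.~Anari and S.~Oveis Gharan, \emph{A generalization of permanent inequalities and applications in counting and optimization}, STOC 2017, arXiv:1702.02937; see also L.~Gurvits, Electron. J. Combin. 15 (2008) R66.

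\bibitem{NWT} C.~St.~J.~A.~Nash-Williams, J. London Math. Soc. 36 (1961) 445; W.~T.~Tutte, J. London Math. Soc. 36 (1961) 221.

\bibitem{CW} A.~Carbery and J.~Wright, Math. Res. Lett. 8 (2001) 233.

\end{thebibliography}

\end{document}
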